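# Sign Principal Component Pursuit: Robust Matrix Recovery with an Unknown Noise Level in Every Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study low-rank matrix recovery when every entry has its own unknown error distribution. We assume only that the errors are independent and symmetric. The matrix need not be incoherent, the outliers need not be sparse, and the noise levels may follow any pattern over any dynamic range. We give a polynomial-time estimator that runs principal component pursuit on matrices of signs. For each fixed rank, and Gaussian noise mixed with outliers, it estimates almost every entry to within a polynomially small fraction of that entry's own noise level. Without the time constraint, ignorance of all the noise levels costs at most a logarithmic factor in the minimax rate. When the levels are products of unknown row and column factors, a second polynomial-time method attains the oracle squared error outside a few rows and columns, again without incoherence.

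## 1 Introduction

Extracting a low-rank matrix from corrupted measurements is a basic step in video analysis, imaging and the study of tabular data. The usual model is

$$D=\underset{\text{low-rank}}{L_0}+\underset{\text{outliers}}{S_0}+\underset{\text{noise}}{Z_0}. \tag{1.1}$$

For incoherent $L_0$, principal component pursuit (PCP) is exact without noise [2] and stable when the noise level is known [3]. Zhang, Yan and Wright [1] showed that the level need not be known. Their square root PCP uses fixed parameters and has error $O(\sqrt{n_1n_2}\,\|Z_0\|_F)$ on an $n_1\times n_2$ matrix.

That result adapts to one unknown number. Yet in low-light video and optical coherence tomography, two of the applications in [1], the noise varies with the brightness of each pixel. In tabular data, each column may have its own units. A bound in terms of $\|Z_0\|_F$ is then governed by the noisiest entries and says little about the others. We therefore ask: *can each entry be estimated more accurately than its own noise level, when nothing is known about any of the $n_1n_2$ levels?*

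We show that the answer is yes, in polynomial time, for almost all entries of every matrix of bounded rank. Square root PCP removes one unknown scale by normalizing the residual. To remove one scale per entry, we keep only the sign of each residual. These signs cannot be used to fit magnitudes directly, but they can be used to compare two proposed fits. We generate proposals from random minors of $D$ and compare them by a convex program.

### 1.1 Notations and Assumptions

All matrices are real, and $D$ is $n_1\times n_2$ with $n_1\ge n_2$. The matrix $L_0$ is fixed and has rank at most $r$, where $1\le r\le n_2$. The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Scalar functions act entrywise, and $\operatorname{sign}0=0$. A *line* is a row or a column. The letters $c,C$ denote positive absolute constants whose values may change.

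We treat outliers and noise together, as $N=S_0+Z_0$.

**Assumption 1.1.** The entries $N_{ij}$ are independent, and each has a distribution symmetric about zero.

We call numbers $\sigma_{ij}\in[0,\infty]$ *noise levels with inlier rate* $\alpha\in(0,1]$ if

$$P(|N_{ij}|\le t\sigma_{ij})\ge\alpha t\qquad\text{for }0<t\le1. \tag{1.2}$$

For example, let $Z_0$ be Gaussian with arbitrary variances $\sigma_{ij}^2$. Independently, let each entry receive an outlier of random sign and arbitrary size, with probability at most $\rho<1$. Then (1.2) holds with $\alpha=(1-\rho)/2$. Entries that are always corrupted may be placed anywhere and given $\sigma_{ij}=\infty$.

We measure each error against its own noise level:

$$\operatorname{err}(L)=\frac1{n_1n_2}\sum_{i,j}\min\Big\{1,\frac{|L_{ij}-(L_0)_{ij}|}{\sigma_{ij}}\Big\},\qquad 0/0=0.$$

Under Gaussian noise, $\operatorname{err}(D)$ is of order one. Some truncation is needed, because without incoherence an isolated large entry of $L_0$ cannot reliably be told from an outlier.

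Only Theorem 1.3 uses the next assumption. In it, $\rho_0>0$ is a small absolute constant and $\kappa\ge1$ is fixed.

**Assumption 1.2.** There are $a_i,b_j>0$ such that $\sigma_{ij}=a_ib_j$ satisfies $P(\sigma_{ij}\le|N_{ij}|\le\kappa\sigma_{ij})\ge1-\rho_0$ for all $i,j$.

With an absolute $\kappa$, this covers Gaussian, Laplace or Cauchy noise with arbitrary row and column scales, together with outliers of probability at most $\rho_0/2$. Here $\sigma_{ij}$ is a constant multiple of the scale of the noise.

### 1.2 Problem Formulation and Main Results

Given $D$ and the rank bound $r$, put

$$\epsilon=n_2^{-1/(33(r+1)^3)},\qquad K=\lceil\epsilon^{-5(r+1)^2}\rceil,\qquad\lambda=\frac1{8\sqrt{n_1}}.$$

The estimator, which we call **SignPCP**, has three steps.

1. **Propose.** Independently for $a=1,\dots,K$, draw $k$ uniformly from $\{0,\dots,r\}$. Draw $k$ rows $I$ and $k$ columns $J$ uniformly with replacement; we call $(I,J)$ a *pivot*. Set $T^a=D_{:,J}D_{I,J}^{-1}D_{I,:}$. If $k=0$ or $D_{I,J}$ is singular, set $T^a=0$.

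2. **Compare.** For each $a<b$, let $Y=\operatorname{sign}(D-(T^a+T^b)/2)$, with the lines of both pivots set to zero. Let $H^{ab}$ solve
$$\min_H\ \|H\|_*+\lambda\sum_{Y_{ij}\ne0}|Y_{ij}-H_{ij}|\qquad\text{s.t. }\|H\|_\infty\le1. \tag{1.3}$$

3. **Select.** At entry $(i,j)$, the larger of $T^a_{ij},T^b_{ij}$ wins if $H^{ab}_{ij}>0$, and the smaller wins otherwise. Let $\widehat L_{ij}$ be a value with the most wins. Break all ties by index.

This solves $O(n_2^{1/6})$ convex programs, whatever the rank. It estimates no noise level, and it commutes with every positive rescaling of the rows and columns of $D$.

**Theorem 1.1.** *Under Assumption 1.1, let $q_{ij}\in[0,\infty]$ be any numbers with $P(|N_{ij}|\le q_{ij})\ge\epsilon$. Then the expected fraction of entries at which SignPCP has*

$$|\widehat L_{ij}-(L_0)_{ij}|>(r+6)\,q_{ij}$$

*is at most $C\epsilon$. In particular, for any noise levels with inlier rate $\alpha$,*

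$$\mathbb E\operatorname{err}(\widehat L)\le\frac{Cr}{\alpha}\;n_2^{-1/(33(r+1)^3)}.$$

The bound does not involve the coherence, size or condition number of $L_0$, or the range of the noise levels. For fixed rank, the fraction of outliers may tend to one. Entries with $P(N_{ij}=0)\ge\epsilon$ may take $q_{ij}=0$. Apart from the stated exceptions, they are recovered exactly, even when their own observation is an outlier.

The exponent in Theorem 1.1 is small. The next result shows what is statistically possible.

**Theorem 1.2.** *There is an estimator $\widetilde L$, depending only on $D$ and $r$, such that under Assumption 1.1 and (1.2),*

$$\mathbb E\operatorname{err}(\widetilde L)\le\frac C\alpha\sqrt{\frac{r\log(en_2)}{n_2}}.$$

*Every estimator has $\mathbb E\operatorname{err}\ge c\sqrt{r/n_2}$ for some $L_0$, even if $N$ is known to be standard Gaussian and $\sigma_{ij}=1$.*

We do not know how to compute $\widetilde L$ efficiently. For product noise levels, we close the gap at bounded rank and also allow much larger ranks. Let $B$ be any upper bound on $\log(e+\|L_0\|_F)+\max_{ij}|\log\sigma_{ij}|$. It is used only to set the number of iterations.

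**Theorem 1.3.** *There are constants $c_\kappa,C_\kappa>0$, depending only on $\kappa$, with the following property. Suppose Assumptions 1.1 and 1.2 hold and $r\le c_\kappa\sqrt{n_2}$. Algorithm 2 uses neither $r$ nor $a,b$, and takes $\operatorname{poly}(n_1,B)$ arithmetic operations and singular value decompositions. With probability at least $1-Ce^{-n_1}$, its output satisfies*

$$\sum_{i\in I,\,j\in J}\frac{(\widehat L-L_0)_{ij}^2}{\sigma_{ij}^2}\le C_\kappa\,rn_1$$

*for some $I,J$ that omit at most a fraction $C_\kappa r/\sqrt{n_2}$ of the rows and of the columns. Consequently $\operatorname{err}(\widehat L)\le C_\kappa r/\sqrt{n_2}$.*

For Gaussian noise, $rn_1$ is the order of the minimax squared error of an oracle that knows $S_0$ and every $\sigma_{ij}$. For bounded rank, the bound on $\operatorname{err}$ matches the lower bound of Theorem 1.2.

### 1.3 Relationship to the Literature

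For incoherent matrices, Chen, Fan, Ma and Yan [4] prove near-optimal rates for noisy robust PCA, with parameters set from one noise level. Yang and Ma [6] give a tuning-free counterpart for matrix completion. Agarwal, Negahban and Wainwright [5] replace incoherence by a bound on $\|L_0\|_\infty$. So do d'Orsi et al. [7], who allow symmetric errors with few inliers. In both works this bound enters the estimator and its error. All these guarantees are stated at a single noise scale.

Heteroskedastic PCA [8] and noise equalization [9, 10] handle unknown variances, under moment conditions that exclude gross outliers. Estimating one mean from samples with arbitrary unknown variances was studied in [11]. Kelner et al. [12] complete most rows and columns of an arbitrary low-rank matrix under Frobenius-bounded noise. The form of the guarantee in Theorem 1.3 follows theirs. To our knowledge, no earlier method is consistent relative to arbitrary unknown entrywise noise levels for every matrix of bounded rank.

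Several ingredients are borrowed. The proposals are skeleton approximations [13], sampled as in RANSAC [14]. Király and Theran [15] estimate single entries from algebraic relations with known variances. Lee and Wang [16] estimate tensors through sign patterns. Approximating a matrix of bounded VC dimension by few row types is standard [17], and the selection rule is from [18]. Theorem 1.2 combines regression depth [19] with sign-pattern counting as in [20]. Rescaling to reduce coherence goes back to Forster [21] and was proposed for robust PCA in [22].

Our results do not contain those of [1]. That paper allows deterministic noise and larger rank, and it uses incoherence to control every entry.

## 2 Analysis

The proof of Theorem 1.1 has three ingredients:

- In a noisy singular minor, some entry can be predicted from the others to within its own noise magnitude (Lemma 2.1).
- Every dense set of entries contains many minors, so almost every entry receives a good proposal (Lemma 2.2).
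- Program (1.3) learns on which side of a proposed matrix $L_0$ lies (Lemma 2.3).

The proofs are in Appendix A. The first lemma is what allows arbitrary noise magnitudes and ill-conditioned minors.

**Lemma 2.1.** *Let $A$ be a singular $m\times m$ matrix and let $w_{ij}\ge0$. There are signs $\zeta_{ij}$ for which $A'=(A_{ij}+\zeta_{ij}w_{ij})$ has the following property. For some entry $(i,j)$ and some sets $I\not\ni i$, $J\not\ni j$ of equal size, $A'_{I,J}$ is invertible and*

$$|A'_{i,J}(A'_{I,J})^{-1}A'_{I,j}-A_{ij}|\le(m+1)w_{ij}.$$

*The prediction is zero when $I,J$ are empty. The choice $(i,j,I,J)$ comes from a list of at most $m^2+m$ possibilities that depends only on $m$.*

**Lemma 2.2.** *In the setting of Theorem 1.1, suppose $\epsilon\le1/4$ and pick an entry $(i,j)$ uniformly at random. With probability at least $1-3\epsilon$, it lies on no pivot line and some proposal satisfies $|T^a_{ij}-(L_0)_{ij}|\le(r+2)q_{ij}$.*

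The last lemma weights each wrong comparison by the information that the entry carries. Its bound has no scale in it.

**Lemma 2.3.** *Fix a matrix $T$ of rank at most $2r$ and a set $\mathcal O$ of entries. Let $E=L_0-T$, and let $Y=\operatorname{sign}(D-T)$ on $\mathcal O$ and $Y=0$ elsewhere. Under Assumption 1.1, with probability at least $1-e^{-3n_1}$, every solution $H$ of (1.3) satisfies*

$$\frac1{n_1n_2}\sum_{(i,j)\in\mathcal O:\ H_{ij}E_{ij}\le0}P(|N_{ij}|<|E_{ij}|)\le Cn_2^{-1/(3r+2)}.$$

## 3 Solving the Product Case by Rescaling

Give each row $v$ the weight $\pi_v=1/n_1$ and each column the weight $\pi_v=1/n_2$. The *measure* $\pi(\cdot)$ of a set of lines is its total weight. Write $M_v$ for line $v$ of a matrix $M$. For a vector $x$ indexed by lines, put

$$x_{ij}=x_i+x_j,\qquad M[x]_{ij}=e^{-x_{ij}}M_{ij},$$

where $i$ is a row and $j$ is a column. Thus $M[x]$ is $M$ expressed in the units $x$. Define

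$$\beta=n_1\sqrt{n_2},\qquad\beta_v=\beta\pi_v,\qquad\delta=r/\sqrt{n_2},$$

so that $\beta\delta=rn_1$. Let $\psi$ clip to $[-2,2]$, and let $\operatorname{SVT}_\tau$ soft-threshold singular values at $\tau$. If $T=U\Sigma V^\top$ is a compact SVD, the *leverage* $\ell_v(T)$ is the squared norm of the row of $U$ or $V$ belonging to line $v$.

Algorithm 1 is a damped thresholding iteration that adjusts its own units. A line gets coarser units when it has high leverage or is moving quickly. Otherwise it drifts back to its base level. We take $\eta=n_1^{-2}$ and $\tau=2C_1\sqrt{n_1}$. The absolute constants $C_1,c_0,C_0$ come from Lemmas C.1 and C.3.

**Algorithm 1** (input: $D$ and base levels $s$). Start from $X=0$ and $x=s$, and repeat:

1. Set $Y=\psi((D-X)[x])$, $\ T=\operatorname{SVT}_\tau(X[x]+Y)$ and $M=T-X[x]$.
2. Set $p_v=\|M_v\|_2^2+\tau^2\ell_v(T)$ and $p=\sum_vp_v$.
3. Record the matrix $T[-x]$ with score $p+\beta\,\pi\{v:x_v>s_v\}$.
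4. Update $X\leftarrow X+\eta M[-x]$, and then $x_v\leftarrow\max\{s_v,\ x_v+\eta(C_0p_v/\beta_v-c_0/2)\}$.

Return the recorded matrix of least score.

**Proposition 3.1.** *Under Assumptions 1.1 and 1.2, with probability at least $1-Ce^{-n_1}$, the following holds for all $s$. Suppose a set of lines of measure at most $b$ covers every entry with $e^{s_{ij}}<\kappa\sigma_{ij}$. After at least $n_1^3\log(e+\|L_0[s]\|_F)$ iterations, the output $\widehat T$ has rank at most $C\sqrt{n_2}(\delta+b)$. Moreover, there is a set $\mathcal E$ of lines with*

$$\pi(\mathcal E)\le C(\delta+b),\qquad\sum_{i,j\notin\mathcal E}(\widehat T-L_0)[s]_{ij}^2\le C\beta(\delta+b).$$

It remains to find the base levels. Put $\chi=\log(2\kappa)$ and $\Lambda=11\chi+16$. Let $T(s)$ be the output of Algorithm 1 with base levels $s_v+\Lambda$, after $Cn_1^4B$ iterations. Call an entry *loud* if $|D-T(s)|_{ij}>e^{s_{ij}}$. The small absolute constants $\theta,\epsilon_1,\eta_1$ are fixed in Appendix D.

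**Algorithm 2** (input: $D$ and $B$).

1. **Coarse calibration.** Start from $s=0$ and run $CB$ rounds. In each round, find a set $\mathcal C$ of lines minimizing
$$\pi(\mathcal C)+\frac{\#\{\text{loud entries not covered by }\mathcal C\}}{\epsilon_1^2\,n_1n_2}. \tag{3.1}$$
Then update $s_v\leftarrow s_v+\eta_1\big((1+\theta)\mathbf 1_{\mathcal C}(v)-\tfrac12\big)$.
2. Call two rounds *close* if their values $s_{ij}$ differ by at most $4(\chi+2)$ on all but a fraction $60\theta$ of the entries. Keep the levels of a round that is close to the most rounds.
3. **Refinement.** Freeze the column levels and reset the row levels to zero. For $C\sqrt{n_2}B$ rounds, raise $s_i$ by one if more than a quarter of row $i$ is loud, and lower it by one otherwise. Replace each $s_i$ by its median over these rounds. Repeat this pass for the columns, then the rows, then the columns.
4. Return $T(s)$.

Problem (3.1) is a minimum cut. Join the source to each row, and each column to the sink, with capacity $\pi_v$. Join row $i$ to column $j$ with capacity $(\epsilon_1^2n_1n_2)^{-1}$ when $(i,j)$ is loud.

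## 4 Conclusion

Independent symmetric errors are enough for polynomial-time recovery of almost every entry of a bounded-rank matrix, relative to that entry's own noise. For product noise levels, the oracle rate is attainable outside a few rows and columns.

The results are theoretical. We report no experiments, and the constants and iteration counts are not practical. SignPCP also needs an upper bound on the rank. The main open question is whether the rate of Theorem 1.2 can be attained in polynomial time for arbitrary noise levels.

## A Proofs of Lemmas 2.1–2.3 and Theorem 1.1

We use Haussler's packing theorem [23]. Consider a family of sets of VC dimension at most $k\ge1$ in a probability space. For $0<t\le1$, it has a subfamily of size at most $(C_H/t)^k$ that approximates every member up to a symmetric difference of probability at most $t$. Here $C_H$ is an absolute constant.

Put $d=(r+1)^2\ge4$, so that $1/n_2=\epsilon^{33(r+1)d}$ and $K\le2\epsilon^{-5d}$.

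**Proof of Lemma 2.1.** The function $f(\zeta)=\det A'$ is multilinear in the signs, with constant term $\det A=0$. Its derivative in $\zeta_{ij}$ is $w_{ij}\operatorname{cof}_{ij}(A')$. Every nonconstant monomial contributes to at least one derivative. So for uniform signs, Parseval's identity gives

$$\mathbb E f^2\le\mathbb E\sum_{i,j}w_{ij}^2\operatorname{cof}_{ij}(A')^2.$$

Fix signs for which this inequality holds without the expectations.

If $f\ne0$, some entry has $w_{ij}|\operatorname{cof}_{ij}(A')|\ge|f|/m>0$. Let $I,J$ be all the other rows and columns. The Schur complement formula gives

$$|A'_{ij}-A'_{i,J}(A'_{I,J})^{-1}A'_{I,j}|=\frac{|f|}{|\operatorname{cof}_{ij}(A')|}\le mw_{ij}.$$

If $f=0$, let the first vanishing leading principal minor of $A'$ have order $k+1$. Take $I=J=\{1,\dots,k\}$ and $i=j=k+1$. The Schur complement is then zero.

In both cases, adding $|A'_{ij}-A_{ij}|=w_{ij}$ finishes the proof. ∎

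**Proof of Lemma 2.2.** Say that a pivot *succeeds* at $(i,j)$ if it avoids row $i$ and column $j$, and its proposal has error at most $(r+2)q_{ij}$ there. Let $P_{ij}$ be the probability of success, over the noise and one random pivot. We claim that $\mathcal B=\{(i,j):P_{ij}<\epsilon^{4d}\}$ has density less than $\epsilon$.

Suppose not. Draw $r+1$ rows and $r+1$ columns independently and uniformly.

- By Jensen's inequality, applied twice, all $d$ entries lie in $\mathcal B$ with probability at least $\epsilon^d$.
- A line is repeated with probability at most $d/n_2\le\epsilon^d/2$.
- Given distinct lines, all $d$ entries have $|N_{ij}|\le q_{ij}$ with probability at least $\epsilon^d$.
- Given also the magnitudes $w_{ij}=|N_{ij}|$, the signs may be taken independent and uniform. The submatrix of $L_0$ is singular, and the signs supplied by Lemma 2.1 occur with probability at least $2^{-d}$.

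Thus, with probability at least $\epsilon^{2d}2^{-d-1}$, one of at most $2d$ listed choices gives a pivot that succeeds at an entry of $\mathcal B$.

Now fix one choice and condition on its entry. Its pivot has the law used by SignPCP, conditioned on the size $k$. So it succeeds at an entry of $\mathcal B$ with probability at most $(r+1)\epsilon^{4d}$. Hence

$$\epsilon^{2d}2^{-d-1}\le2d(r+1)\epsilon^{4d}.$$

This is false for $\epsilon\le1/4$, which proves the claim.

Next fix $(i,j)\notin\mathcal B$. The probability of a repeat among its two lines and all the pivot lines is at most $(Kr+1)^2/n_2\le\epsilon$. If there is no repeat, the values $T^a_{ij}$ depend on disjoint sets of noise entries. They then have the same joint law as if each pivot used an independent copy of $N$. So the probability that there is no repeat and every pivot fails is at most

$$(1-\epsilon^{4d})^K\le\exp(-\epsilon^{-d})\le\epsilon.$$

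Adding the three failure probabilities proves the lemma. ∎

**Proof of Lemma 2.3.** Let $m=\mathbb EY$. Set $\Sigma_{ij}=1$ if $E_{ij}>0$, and $\Sigma_{ij}=-1$ otherwise. By symmetry of the noise, for $(i,j)\in\mathcal O$,

$$m_{ij}\Sigma_{ij}=|m_{ij}|\ge P(|N_{ij}|<|E_{ij}|). \tag{A.1}$$

Hoeffding's inequality, with $1/4$-nets of the two unit spheres, gives $\|Y-m\|\le8\sqrt{n_1}=1/\lambda$ except with probability $9^{n_1+n_2}e^{-8n_1}\le e^{-3n_1}$. Assume this bound.

Write $E_{ij}=\langle u_i,v_j\rangle$ with vectors in $\mathbb R^{3r}$. The rows of $\Sigma$ are patterns of homogeneous halfspaces, so they have VC dimension at most $3r$. Put $t=C_Hn_2^{-1/(3r+2)}$. The lemma is trivial if $t>1$.

Otherwise, Haussler's theorem gives a sign matrix $\Sigma'$ that has at most $(C_H/t)^{3r}$ distinct rows and differs from $\Sigma$ in at most $tn_1n_2$ entries. In particular,

$$\|\Sigma'\|_*\le(C_H/t)^{3r/2}\sqrt{n_1n_2}.$$

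On its feasible set, the objective of (1.3) equals $\|H\|_*-\lambda\langle Y,H\rangle$ plus a constant. Optimality gives

$$\langle m,H\rangle\ge\langle Y,H\rangle-\frac{\|H\|_*}{\lambda}\ge\langle Y,\Sigma'\rangle-\frac{\|\Sigma'\|_*}\lambda\ge\langle m,\Sigma'\rangle-\frac{2\|\Sigma'\|_*}\lambda.$$

Therefore

$$\frac1{n_1n_2}\sum_{i,j}|m_{ij}|(1-\Sigma_{ij}H_{ij})\le2t+\frac{16(C_H/t)^{3r/2}}{\sqrt{n_2}}\le Cn_2^{-1/(3r+2)}.$$

Every summand is nonnegative. It is at least $|m_{ij}|$ when $E_{ij}\ne0$ and $H_{ij}E_{ij}\le0$. Now use (A.1). ∎

**Proof of Theorem 1.1.** We may assume $\epsilon\le1/4$. For a pair $a<b$, let $E=L_0-(T^a+T^b)/2$. Call an entry off the two pivots' lines *misjudged* if $|E_{ij}|>q_{ij}$ and $H^{ab}_{ij}E_{ij}\le0$.

Condition on the two pivots and on the data in their lines. This fixes $T^a$ and $T^b$ and leaves the law of the other entries unchanged, so Lemma 2.3 applies. Each misjudged entry contributes at least $\epsilon$ to the sum in that lemma. Since $n_2^{-1/(3r+2)}\le\epsilon^{11d}$, the expected fraction of entries misjudged by some pair is at most

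$$K^2\big(C\epsilon^{11d-1}+e^{-3n_1}\big)\le C\epsilon.$$

Consider an entry that is never misjudged and satisfies the conclusion of Lemma 2.2. Write $e_a=|T^a_{ij}-(L_0)_{ij}|$. If $e_b>e_a+2q_{ij}$, the midpoint of the two proposals is more than $q_{ij}$ from the truth. The comparison is then correct, and $a$ beats $b$. Thus the error of a winner never exceeds that of the loser by more than $2q_{ij}$.

Let $w$ have the most wins, and let $a\ne w$. Then $w$ beats $a$ or beats a proposal that beats $a$, since otherwise $a$ would have more wins. Hence

$$e_w\le\min_ae_a+4q_{ij}\le(r+6)q_{ij}.$$

This proves the first assertion. For the second, take $q_{ij}=\epsilon\sigma_{ij}/\alpha$ if $\alpha\ge\epsilon$. If $\alpha<\epsilon$, the bound is trivial. ∎

## B Proof of Theorem 1.2

We use Warren's bound in the form given in [24]: $m$ real polynomials of degree at most two in $l\le m$ variables have at most $(Cm/l)^l$ sign patterns. Factoring a rank-$k$ matrix shows that, for any fixed $A$ and $k\ge1$,

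$$\#\{\operatorname{sign}(A-F):\operatorname{rank}F\le k\}\le\exp\big(Ckn_1\log(en_2)\big). \tag{B.1}$$

When $k(n_1+n_2)>n_1n_2$, this follows from the trivial bound $3^{n_1n_2}$.

**Upper bound.** Let $\widetilde L$ minimize, over matrices $L$ of rank at most $r$,

$$Q(L)=\max_{\operatorname{rank}F\le2r}\langle\operatorname{sign}(D-L),\operatorname{sign}F\rangle.$$

For fixed $L$, write $m(L)=\mathbb E\operatorname{sign}(D-L)$. Let $\Delta$ be the supremum of $|\langle\operatorname{sign}(D-L)-m(L),\operatorname{sign}F\rangle|$ over these $L$ and $F$. Symmetrization, (B.1) and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\Delta\le C\sqrt{n_1n_2\cdot rn_1\log(en_2)}.$$

Since $m(L_0)=0$, we have $Q(\widetilde L)\le Q(L_0)\le\Delta$. Taking $F=L_0-\widetilde L$ gives $\sum_{i,j}|m(\widetilde L)_{ij}|\le2\Delta$. By (A.1) and (1.2), the left side is at least $\alpha n_1n_2\operatorname{err}(\widetilde L)$.

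**Lower bound.** Divide the columns into $r$ groups of size at most $2n_2/r$. Let each row of $L_0$ be constant on each group, with independent standard Gaussian values. Then $\operatorname{rank}L_0\le r$. Given $D$, every entry of $L_0$ is Gaussian with variance at least $r/(3n_2)$. So every estimator has expected truncated error at least $c\sqrt{r/n_2}$ at every entry. ∎

## C Proof of Proposition 3.1

Let $\Gamma=\{(i,j):\sigma_{ij}\le|N_{ij}|\le\kappa\sigma_{ij}\}$ and $\phi(t)=\min(t^2,1)$. Here we need only $\rho_0\le0.01$. No constant in this appendix depends on $\rho_0$ or $\kappa$.

**Lemma C.1.** *With probability at least $1-Ce^{-n_1}$, the following all hold.*

*(a) For every $x$, $\|\psi(N[x])\|\le C_1\sqrt{n_1}$, where $C_1\ge1$ is an absolute constant.*

*(b) For every $F$,*

$$\sum_{\Gamma^c}\phi(F_{ij})\le\rho_0\sum_{i,j}\phi(F_{ij})+C\big(\sqrt{n_1}\|F\|_*+n_1\big).$$

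*(c) For every $k\ge1$, every $F$ of rank at most $k$ and every rectangle $I\times J$,*

$$\#\{(i,j)\in I\times J:|N_{ij}+F_{ij}|\ge\sigma_{ij}\}\ge0.45|I||J|-Ckn_1\log(en_2).$$

**Proof.** (a) Condition on the magnitudes $|N_{ij}|$, and let $\zeta_{ij}$ be the independent uniform signs. Since $\min(2,y)=\int_0^2\mathbf 1\{y>t\}\,dt$, it suffices to bound the norm of $\zeta$ restricted to any set of the form $\mathcal S=\{(i,j):\log|N_{ij}|>x_{ij}\}$. These sets have VC dimension at most $n_1+n_2$.

Fix unit vectors $u,v$. Apply Haussler's theorem with the probability weights $u_i^2v_j^2$. Dudley's entropy bound [25] then gives

$$\mathbb E\sup_{\mathcal S}\sum_{(i,j)\in\mathcal S}\zeta_{ij}u_iv_j\le C\sqrt{n_1}.$$

By bounded differences, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A union bound over $1/4$-nets for $u$ and $v$ proves (a).

(b) Let $Z_t$ be the supremum, over $\|F\|_*\le t$, of the absolute deviation of $\sum_{\Gamma^c}\phi(F_{ij})$ from its mean. The function $\phi$ is 2-Lipschitz and vanishes at zero. Symmetrization and contraction [25, Theorem 4.12] give $\mathbb Ef(Z_t)\le\mathbb Ef(8t\|\zeta\|)$ for nonnegative convex increasing $f$.

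Since $\mathbb E\exp(\sqrt{n_1}\|\zeta\|)\le e^{Cn_1}$, we get $Z_t\le Ct\sqrt{n_1}$ except with probability $e^{-2n_1}$. Take a union bound over $t=2^l\sqrt{n_1}\le2n_1^2$, $l\ge0$. For $\|F\|_*\ge n_1^2$ the claim is trivial.

(c) Fix $I,J$ and the sign pattern of $F$, counting zeros as positive. Independently, and with probability at least $0.495$, each entry lies in $\Gamma$ and has $N_{ij}$ of the same sign as $F_{ij}$. Such an entry has $|N_{ij}+F_{ij}|\ge\sigma_{ij}$.

By Chernoff's bound, there are fewer than $0.45|I||J|-t$ such entries with probability at most $e^{-t/3}$. Take a union bound over $I,J,k$ and the patterns counted in (B.1). ∎

The rest of the argument is deterministic on this event. The next lemma shows that the usual subgradient inequality survives arbitrary shrinking of lines whose total leverage is small. For a set $\mathcal H$ of lines, $\ell(\mathcal H)$ and $p(\mathcal H)$ denote sums over $\mathcal H$.

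**Lemma C.2.** *Let $W\in\partial\|T\|_*$, $\operatorname{rank}L\le r$ and $z\ge0$. Put $\mathcal H=\{v:z_v>0\}$ and $F=(L-T)[z]$. Then, with the leverages of $T$,*

$$\langle W,F\rangle\le-\|F\|_*+25\sqrt{r+\ell(\mathcal H)}\,\|F\|_F.$$

**Proof.** Write $T=U\Sigma V^\top$ and $F=A_1(L-T)A_2$ with diagonal $A_1,A_2$. Put $h_1=\|(I-A_1)U\|_F$ and $h_2=\|(I-A_2)V\|_F$. Then $h_1^2+h_2^2\le\ell(\mathcal H)$.

We have $A_1T=(I-\Theta)T$ for $\Theta=(I-A_1)UU^\top$. Split the SVD of $\Theta$ as $\Theta'+\Theta''$, where $\|\Theta'\|\le1/2$ and $\operatorname{rank}\Theta''\le4h_1^2$. Then $P_1=(I-\Theta')^{-1}$ satisfies

$$\|P_1\|\le2,\qquad\|P_1-I\|_F\le2h_1,\qquad\operatorname{rank}(P_1A_1T-T)\le4h_1^2.$$

Construct $P_2$ in the same way on the right. The matrix $F'=P_1FP_2$ equals $L'-T$, where $k=\operatorname{rank}L'\le r+4\ell(\mathcal H)$. Also

$$\|F'\|_F\le4\|F\|_F,\qquad\|F'-F\|_*\le(2h_1+4h_2)\|F\|_F.$$

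Mirsky's inequality for ordered singular values says that $\|L'-F'\|_*\ge\sum_l|s_l(L')-s_l(F')|$. Hence $\|T\|_*\ge\|L'\|_*+\|F'\|_*-2\sqrt k\|F'\|_F$, and

$$\langle W,F'\rangle\le\|L'\|_*-\|T\|_*\le-\|F'\|_*+2\sqrt k\|F'\|_F.$$

Since $\|W\|\le1$, it follows that $\langle W,F\rangle\le-\|F\|_*+(4h_1+8h_2+8\sqrt k)\|F\|_F$. This implies the claim. ∎

**Lemma C.3.** *Let $s,b$ be as in Proposition 3.1. For any $X$ and $x\ge s$, define $Y,T,M,p_v$ as in Algorithm 1, and let $E=(L_0-X)[x]$. Suppose that $z\ge0$ and that $\widetilde E=E[z]$ has $\|\widetilde E_v\|_2^2\le\beta_v$ on every line. With $\mathcal H=\{v:z_v>0\}$,*

$$\langle M[z],\widetilde E\rangle\ge c_0\big(\|\widetilde E\|_F^2+p\big)-C_0\big(p(\mathcal H)+\beta(\delta+b)\big).$$

**Proof.** Put

$$\widetilde M=M[z],\qquad F=\widetilde E-\widetilde M=(L_0[x]-T)[z],\qquad\Xi=\psi(N[x]),\qquad\Delta=Y-\Xi.$$

Then $\|\Xi\|\le\tau/2$. Because $\psi$ is nondecreasing and 1-Lipschitz, $\Delta_{ij}E_{ij}\ge\Delta_{ij}^2$. The optimality condition for soft thresholding gives

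$$M=\Xi+\Delta-\tau W\qquad\text{for some }W\in\partial\|T\|_*.$$

Define

$$G=\langle M,\widetilde M\rangle+\langle\Delta,\widetilde E\rangle+\tau\|F\|_*,\qquad R=p(\mathcal H)+\beta(\delta+b).$$

Both inner products in $G$ are sums of nonnegative terms, and $\|\widetilde M\|_F^2\le G$.

*Step 1: a lower bound in terms of $G$.* We have

$$\langle M,\widetilde E\rangle=\langle M,\widetilde M\rangle+\langle\Delta,\widetilde E-\widetilde M\rangle+\langle\Xi-\tau W,F\rangle.$$

Entrywise, $\Delta M\le(M^2+\Delta E)/2$. With Lemma C.2, this gives

$$\langle M,\widetilde E\rangle\ge G/2-C\sqrt R\,\|F\|_F. \tag{C.1}$$

*Step 2: $G$ controls the error.* Let $A$ keep the entries of $\widetilde E$ of magnitude greater than one. Each line of $A$ has $\ell_1$ norm at most $\beta_v$. Schur's test gives $\|A\|\le\beta/\sqrt{n_1n_2}=\sqrt{n_1}$. Thus

$$\|A\|_F^2=\langle A,F+\widetilde M\rangle\le\sqrt{n_1}\|F\|_*+\|A\|_F\|\widetilde M\|_F,$$

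and so $\|A\|_F^2\le CG$.

For the remaining entries, use $\phi(t+u)\le2\phi(t)+2u^2$ to pass from $\widetilde E$ to $F$. Apply Lemma C.1(b) and pass back. This gives

$$\sum_{i,j}\phi(\widetilde E_{ij})\le8\sum_\Gamma\phi(\widetilde E_{ij})+C(G+n_1).$$

The covering lines from Proposition 3.1 contribute at most $\beta b$ to the sum over $\Gamma$. On the rest of $\Gamma$ we have $|N[x]_{ij}|\le1$. There $|\Delta_{ij}|\ge\min(|E_{ij}|,1)$, so $\Delta_{ij}\widetilde E_{ij}\ge\phi(\widetilde E_{ij})$. Consequently

$$\|\widetilde E\|_F^2+\|F\|_F^2\le C(G+R). \tag{C.2}$$

*Step 3: $G$ controls the rank.* Let $k=\operatorname{rank}T$. Obtain $U_0,V_0$ from the singular vectors $U,V$ of $T$ by zeroing the rows indexed by $\mathcal H$. The matrix $Q=U_0V_0^\top$ has $\|Q\|_*\le k$ and $\|Q\|_F\le\sqrt k$.

From $WV=U$ and $W^\top U=V$ we get $\langle W,Q\rangle\ge k-\frac32\ell(\mathcal H)$. On the support of $Q$ we have $z_{ij}=0$, so the restrictions of $\Delta$ and $M$ to it have squared Frobenius norm at most $G$. Therefore

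$$\tau\big(k-\tfrac32\ell(\mathcal H)\big)\le\langle\Xi+\Delta-M,Q\rangle\le\tau k/2+2\sqrt{kG}.$$

This implies $\tau^2k\le6p(\mathcal H)+16G$. Also $\|M\|_F^2\le G+p(\mathcal H)$. Hence

$$p=2\|M\|_F^2+2\tau^2k\le C(G+R). \tag{C.3}$$

Finally, $\|M-\widetilde M\|_F^2\le p(\mathcal H)$. By (C.1) and (C.2),

$$\langle\widetilde M,\widetilde E\rangle\ge G/2-C\sqrt{R(G+R)}\ge G/4-CR.$$

The lemma now follows from (C.2) and (C.3). ∎

**Proof of Proposition 3.1.** For $E=(L_0-X)[x]$, define the potential

$$\Phi=\min_{z\ge0}\ \tfrac12\|E[z]\|_F^2+\sum_v\beta_vz_v.$$

The minimum is attained. At a minimizer, $\widetilde E=E[z]$ has $\|\widetilde E_v\|_2^2\le\beta_v$, with equality on $\mathcal H=\{v:z_v>0\}$. So Lemma C.3 applies, and

$$\beta\pi(\mathcal H)\le2\|\widetilde E\|_F^2\le2\beta. \tag{C.4}$$

Put $g_v=C_0p_v/\beta_v-c_0/2$ and $f(t)=\frac12\|(\widetilde E-t\widetilde M)[tg]\|_F^2$. The increment of $x_v$ is at least $\eta g_v$. Reusing the same $z$ shows that one iteration changes $\Phi$ by at most $f(\eta)-f(0)$. By Lemma C.3,

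$$\begin{aligned}f'(0)&=-\langle\widetilde M,\widetilde E\rangle-\sum_vg_v\|\widetilde E_v\|_2^2\\&\le-\langle\widetilde M,\widetilde E\rangle-C_0p(\mathcal H)+c_0\|\widetilde E\|_F^2\\&\le-c_0p+C_0\beta(\delta+b).\end{aligned}$$

Since $M=Y-\tau W$, we have $p_v\le Cn_1$. Hence $|g_v|\le Cn_1/\sqrt{n_2}$ and $\|M\|_F^2\le Cn_1^2$. With (C.4), this gives $|f''|\le Cn_1^3$ on $[0,\eta]$. As $\eta n_1^3=n_1\le\beta\delta$, we obtain

$$\Phi_{\rm next}-\Phi\le\eta\big(-c_0p+C\beta(\delta+b)\big).$$

A constant choice of $z$ shows that initially $\Phi\le\frac12+\beta\log(1+\|L_0[s]\|_F)$. Since $\Phi\ge0$, the average of $p$ over the iterations is at most $C\beta(\delta+b)$.

Next, each update from $x_v$ to $x_v'$ satisfies

$$x_v'-x_v\le\eta\big(C_0p_v/\beta_v-(c_0/2)\mathbf 1\{x'_v>s_v\}\big).$$

The total change of $x_v$ is nonnegative. Summing over iterations, and over lines with weights $\beta_v$, shows that the average of $\beta\pi\{v:x_v>s_v\}$ is at most $C$ times the average of $p$. So the least score is at most $C\beta(\delta+b)$.

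Consider the iteration that attains it. The rank bound follows from $\tau^2\operatorname{rank}T\le p$. Lemma C.3 and $\langle\widetilde M,\widetilde E\rangle\le\sqrt p\,\|\widetilde E\|_F$ give $\|\widetilde E\|_F^2\le C\beta(\delta+b)$.

Take $\mathcal E=\mathcal H\cup\{v:x_v>s_v\}$. Its measure is at most $C(\delta+b)$ by (C.4) and the score bound. Off $\mathcal E$ we have $(L_0-\widehat T)[s]=\widetilde E-\widetilde M$, which gives the error bound. ∎

## D Proof of Theorem 1.3

We work on the event of Lemma C.1. Put $\gamma=n_2^{-1/4}$, so that $\gamma^2\le\delta$. By choosing $c_\kappa$ small, we may assume that $\delta$ and $\gamma$ are below any given constant depending on $\kappa$. Every level used by Algorithm 2 has magnitude $O(n_1B)$, so each call to Algorithm 1 runs long enough.

Write $\sigma_{ij}=e^{\omega_{ij}}$ and $\xi=s-\omega$. We may add a constant to $\omega$ on the rows and subtract it on the columns. We call such a choice a *normalization*.

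Suppose that, in some normalization, the lines with $\xi_v<-(\Lambda-\chi)$ have measure at most $b$. Proposition 3.1 then applies to $T(s)$ and gives a set $\mathcal E$ of measure at most $C(\delta+b)$. We use three facts.

- **(F1)** If $\xi_{ij}<0$ on $I\times J$, this rectangle has at least $\big(0.45\,\pi(I)\pi(J)-\gamma(\delta+b)\big)n_1n_2$ loud entries. This is Lemma C.1(c) for $F=L_0-T(s)$, together with the rank bound.
- **(F2)** At most $\gamma(\delta+b)n_1n_2$ entries of $\Gamma$ off $\mathcal E$ are loud and have $\xi_{ij}\ge\chi$. Indeed, each such entry has $|L_0-T(s)|_{ij}>e^{s_{ij}}/2$, so there are at most $Ce^{4\Lambda}\beta(\delta+b)$ of them.
- **(F3)** The set $\Gamma^c$ has density at most $\rho_0+\gamma$. The lines with more than a tenth of their entries in $\Gamma^c$ have measure at most $C/n_2$. Both claims are Lemma C.1(b) applied to indicators of rectangles.

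**Coarse calibration.** Let $h(t)=\min\{1,\max\{0,-1-t\}\}$ and $g(t)=t+\mu\int_t^\infty h$, where $\mu\ge2$ is fixed below. Then $g\ge-2$, $g$ tends to infinity in both directions, and $g'=1-\mu h$ is $\mu$-Lipschitz. Define

$$\Psi(s)=\min_{\text{normalizations}}\ \sum_v\pi_vg(\xi_v).$$

We have $\Psi\ge-4$ and $\Psi(0)\le C\mu B$.

Fix a round and use its minimizing normalization. By stationarity, $h(\xi_v)$ has the same mean $q$ over the rows and over the columns. In particular, we may take $b=2q$. Let $u$ be the larger of the fractions of rows and of columns with $\xi_v>\chi+2$.

Covering all rows costs one in (3.1), so the optimal cost is at most one. Let $I,J$ be the rows and columns outside $\mathcal C$ with $\xi_v<-1$. By (F1),

$$0.45\,\pi(I)\pi(J)\le\epsilon_1^2+3\gamma.$$

So one of $I,J$ has measure at most $2\epsilon_1$, and

$$\sum_{v\in\mathcal C}\pi_vh(\xi_v)\ge q-2\epsilon_1. \tag{D.1}$$

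Suppose the rows attain $u$; the other case is symmetric. Consider the cover consisting of $\mathcal E$, the rows with $\xi_i\le\chi+2$, and the columns with $\xi_j<-2$. Every uncovered entry has $\xi_{ij}\ge\chi$. Comparing costs and using (F2) and (F3),

$$\pi(\mathcal C)\le1-u+C_2(q+\delta)+\frac{\rho_0+4\gamma}{\epsilon_1^2},$$

where $C_2$ is an absolute constant. Given a small $\theta$, fix

$$\mu=\frac{C_2+1}\theta,\qquad\epsilon_1=\frac\theta{4\mu},\qquad\eta_1=\frac\theta\mu,\qquad\rho_0=\frac{\theta\epsilon_1^2}2.$$

Then $\pi(\mathcal C)\le\min\{1,\ 1-u+C_2q+\theta\}$. Taylor's inequality and (D.1) give

$$\begin{aligned}\Psi_{\rm next}-\Psi&\le\eta_1\big((1+\theta)\pi(\mathcal C)-1-\mu(\theta q-4\epsilon_1)\big)+\mu\eta_1^2\\&\le\eta_1(4\theta-u-q).\end{aligned}$$

Over $CB$ rounds, the average of $u+q$ is therefore at most $5\theta$. Call a round *good* if $u+q\le15\theta$. At least two thirds of the rounds are good. In a good round, $|\xi_{ij}|\le2(\chi+2)$ outside a fraction $30\theta$ of the entries, so any two good rounds are close.

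The round kept in step 2 is thus close to at least two thirds of the rounds, and hence to a good one. It has $|\xi_{ij}|\le6(\chi+2)$ outside a fraction $90\theta$ of the entries. Choose a row $i_0$ in which the exceptions form a fraction at most $90\theta$. From now on, fix the normalization in which $\xi_{i_0}=0$ at this round. Then $\|\omega\|_\infty\le CB$, and $|\xi_j|\le6(\chi+2)$ outside a fraction $90\theta$ of the columns.

**Refinement.** Consider a row pass. Suppose that at least 99% of the frozen columns have $|\xi_j|\le R$, and that those with $\xi_j<-R$ have measure at most $b$. Put $R'=R+\chi+1$ and assume $R'\le\Lambda-\chi$. We claim that after the pass,

$$\pi\{i:\xi_i<-R'\}\le C(\delta+\gamma b),\qquad\pi\{i:\xi_i>R'\}\le C(\delta+b). \tag{D.2}$$

Let $b_t$ and $u_t$ be these two measures in round $t$. Facts (F1) and (F2) apply with $b+b_t$. There are two kinds of wrong move.

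- *A row with $\xi_i<-R$ is lowered.* At most a quarter of such a row is loud. Applying (F1) to these rows and the columns with $|\xi_j|\le R$ bounds their measure by $6\gamma(\delta+b+b_t)$.
- *A row with $\xi_i>R+\chi$ is raised.* These rows have measure at most $C(\delta+b+b_t)$. This is trivial if $\pi(\mathcal E)>0.04$. Otherwise, in each such row outside $\mathcal E$, more than a fifth of the entries are loud, lie off $\mathcal E$ and have $\xi_{ij}\ge\chi$. So more than a tenth of the row lies in $\Gamma^c$, or more than a tenth lies in the set counted by (F2). Now apply (F3) and (F2).

Each row moves by unit steps. The number of rounds it spends below $-R'$ is at most twice its number of wrong downward moves, plus $|\omega_i|+1$. The same holds above $R'$ with wrong upward moves. Averaging over the $C\sqrt{n_2}B$ rounds gives

$$\bar b\le12\gamma(\delta+b+\bar b)+\delta,\qquad\bar u\le C(\delta+b+\bar b).$$

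A row whose median is beyond a threshold spends at least half of the rounds there. This proves (D.2), with absolute constants that do not depend on $\theta$. The same argument applies to a column pass.

We now apply (D.2) four times, starting from $R=6(\chi+2)$ and $b=90\theta$. The resulting bounds are:

| Pass | Measure of levels too low | Measure of levels too high |
|---|---|---|
| 1 (rows) | $C(\delta+\gamma)$ | $C(\delta+\theta)$ |
| 2 (columns) | $C\delta$ | $C(\delta+\gamma)$ |
| 3 (rows) | $C\delta$ | $C\delta$ |
| 4 (columns) | $C\delta$ | $C\delta$ |

For a small enough absolute $\theta$, the 99% condition holds at each pass. The final threshold is $10\chi+16=\Lambda-\chi$.

**The final fit.** Apply Proposition 3.1 once more, with $b\le C\delta$. Remove $\mathcal E$ and the lines with $|\xi_v|>\Lambda-\chi$. Their total measure is at most $C\delta$. On the remaining rectangle $I\times J$ we have $e^{s_{ij}+2\Lambda}\le e^{4\Lambda}\sigma_{ij}$. Hence

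$$\sum_{i\in I,\,j\in J}\frac{(\widehat L-L_0)^2_{ij}}{\sigma_{ij}^2}\le Ce^{8\Lambda}\beta\delta\le C_\kappa rn_1.$$

By Cauchy–Schwarz, $\operatorname{err}(\widehat L)\le C\delta+\sqrt{C_\kappa r/n_2}$. Enlarging $C_\kappa$ gives the last assertion of the theorem. ∎
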